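# A Short Proof of Alternating Posterior and Policy Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In Posterior Sampling-based Policy Optimization (PSPO), a model posterior, a critic and a policy are each computed from the others. Lin et al. proved that alternating updates of these objects converge under an explicit stability condition. Their proof combines a differential estimate for softmax, two nested fixed-point arguments and an optimality theorem for a frozen posterior. We give a simpler proof with the same hypothesis, rate and conclusions. Once the posterior and policy are substituted out, the stability condition makes a single map on critics contractive. The sensitivity bounds come from comparing exponential sums term by term, and optimality comes from a telescoping sum. The argument also shows that one Bellman backup per policy update suffices for geometric convergence.

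## 1 Introduction

Model-based offline reinforcement learning (RL) often works with several dynamics models, since a fixed dataset may fit many of them. PSPO [1] weights these models by how well they agree with the current critic and policy. This creates feedback: the critic determines the weights, and the weights determine the next critic. Discounting does not control this feedback by itself, and the critic update can have several fixed points [1].

The main theorem of Lin et al. [1, Theorem 3] gives a condition under which the feedback is stable. Its proof follows the layers of the algorithm. It treats a frozen posterior, then a frozen policy, then the sequence of policies, and finally identifies the limit as the only self-consistent triple.

This raises a question: *Does the proof need as many layers as the algorithm?*

We show that it does not. The limit solves one equation in the critic alone, and the estimate that solves this equation also controls the algorithm. Our contributions are as follows.

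**Reduction.** The frozen-policy update and the fully self-consistent update are contractions for the same reason. Existence and uniqueness of the limiting triple then follow by substitution, before any cycle is analyzed.

**Theoretical Analysis.** We prove the full theorem from one elementary lemma and Banach's fixed-point theorem. We need no softmax Jacobian, variance inequality, estimate of the distance between posteriors, or policy-evaluation operator. Appendices A.1 and A.2 contain the whole proof and assume no result of [1].

**Truncated Updates.** Under the same condition, the critic phase may stop after any positive number of backups.

## 2 Related Work

**Bayesian Offline RL.** The PSPO weights form a generalized posterior in the sense of Bissiri et al. [2]. Lin, Wang and Zheng [3] study a related operator whose weights favor models with low predicted value. The closest work is [1], which contains the only earlier proof of the theorem that we know. We retain its bound on the change in Bellman residuals and its comparison of two frozen-policy fixed points. Our inequalities (A1) and (A2) also appear there. We derive them more directly and build less on top of them.

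**Stability of Exponential Weights.** Bounding a probability through its odds is a standard device in robust Bayesian analysis, associated with the intervals of measures of DeRobertis and Hartigan [4]. Cohen and Fausti [5] give the sharp bound on total variation in terms of Hilbert's projective metric. Wu and Xu [6, Appendix B.1] use the odds of an event to bound the effect of perturbing softmax logits. Lemma 1 applies this known device to the mean of a bounded function, which is the quantity a Bellman backup requires.

**Regularized Fixed Points.** Contraction under strong entropy regularization is familiar from mean-field games [7]. The identity expressing regularized suboptimality as a discounted sum of KL divergences is also known [8, 9]. We rederive it and use it in place of the frozen-posterior theory in [1]. The shrinking-ball argument for truncated updates is standard in the analysis of asynchronous iterations [10].

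## 3 Preliminaries and Notations

We use the setting of [1]. The state space $\mathcal S$, action space $\mathcal A$ and set $\mathcal T$ of transition kernels are finite. We write $\mathcal P(X)$ for the probability distributions on $X$. The initial distribution is $\rho_0$, the discount is $\gamma\in(0,1)$, and $|r(s,a)|\le R_{\max}$.

All norms are sup norms. Fix $Q_{\max}\ge R_{\max}/(1-\gamma)$. Critics lie in $\mathcal Q=\{Q\in\mathbb R^{\mathcal S\times\mathcal A}:\|Q\|\le Q_{\max}\}$. Policies lie in $\Pi=\mathcal P(\mathcal A)^{\mathcal S}$, with metric
$$
d(\pi,\pi')=\max_s\sum_a|\pi(a|s)-\pi'(a|s)|.
$$

We also fix a full-support prior $P_0\in\mathcal P(\mathcal T)$, a full-support reference policy $\mu$, a nonempty evidence batch $E=\{(s_j,a_j)\}_{j=1}^b$, and constants $\alpha,\beta>0$.

## 4 Formulation

This section recalls the objective and posterior of [1], then states the lemma that controls both.

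### 4.1 Objective Function

For $P\in\mathcal P(\mathcal T)$, draw $s_0\sim\rho_0$. At each step, draw $a_t\sim\pi(\cdot|s_t)$, a fresh model $T_t\sim P$, and $s_{t+1}\sim T_t(\cdot|s_t,a_t)$. Write $\mathrm{KL}_s(\pi\|\pi')=D_{\mathrm{KL}}(\pi(\cdot|s)\|\pi'(\cdot|s))$. The regularized return is
$$
\widehat{\mathcal J}_P^\alpha(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\alpha\,\mathrm{KL}_{s_t}(\pi\|\mu)\big].
$$
A critic $Q$ has a soft value and a Gibbs policy,
$$
V_Q^{\mathrm{soft}}(s)=\alpha\log\sum_a\mu(a|s)e^{Q(s,a)/\alpha},\qquad
\pi_Q(a|s)=\mu(a|s)\,e^{(Q(s,a)-V_Q^{\mathrm{soft}}(s))/\alpha}.\tag{1}
$$
The soft Bellman operators are
$$
(\mathcal B_T^*Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim T(\cdot|s,a)}V_Q^{\mathrm{soft}}(s'),\qquad
\mathcal B_P^*Q=\mathbb E_{T\sim P}\,\mathcal B_T^*Q.
$$

### 4.2 Posterior Distribution

Models are scored with the ordinary backup
$$
(\mathcal B_T^\pi Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim T(\cdot|s,a)}\sum_{a'}\pi(a'|s')Q(s',a').
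$$
The consistency score and the posterior are
$$
\mathcal F_{Q,\pi}(T)=\frac1b\sum_{j=1}^b\big[(Q-\mathcal B_T^\pi Q)(s_j,a_j)\big]^2,\qquad
P_{Q,\pi}(T)\propto P_0(T)e^{-\beta\mathcal F_{Q,\pi}(T)}.\tag{2}
$$
By this formula, $P_{Q,\pi}$ is continuous in $(Q,\pi)$.

### 4.3 Theoretical Properties of Exponential Weights

The soft value, the Gibbs policy and the posterior are all built from positive exponential sums.

**Lemma 1 (Perturbing the Exponents).** *Let $w,x,x'$ be real functions on a nonempty finite set, with $w>0$ and $\|x-x'\|\le\varepsilon$. Let $p\propto we^x$ and $p'\propto we^{x'}$ be probability distributions.*

*(a) We have $\big|\log\sum we^x-\log\sum we^{x'}\big|\le\varepsilon$.*

*(b) If $\max y-\min y\le\ell$, then $|\mathbb E_py-\mathbb E_{p'}y|\le\ell\varepsilon/2$.*

## 5 Convergence of the Alternating Updates

Cycle $k$ starts from a policy $\pi_k$ and proceeds as follows.

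**Stage 1: Critic and Posterior.** Define
$$
\mathcal M_\pi Q=\mathcal B^*_{P_{Q,\pi}}Q.
$$
Iterate $\mathcal M_{\pi_k}$ from a critic in $\mathcal Q$. Call the limit $\bar Q_k=\bar Q(\pi_k)$, and put $\bar P_k=P_{\bar Q_k,\pi_k}$.

**Stage 2: Policy.** Set $\pi_{k+1}=\Phi(\pi_k)$, where $\Phi(\pi)=\pi_{\bar Q(\pi)}$ is the cycle map.

**Conditions for Convergence.** The constants of [1] are
$$
D=\sup_{\pi\in\Pi,\,Q\in\mathcal Q}\max_T\|Q-\mathcal B_T^\pi Q\|,\qquad
\Delta=\sup_{Q\in\mathcal Q}\max_{T,T'}\|\mathcal B_T^*Q-\mathcal B_{T'}^*Q\|.
$$
We measure feedback through the critic and through the policy, respectively, by
$$
\lambda=\frac{\beta D\Delta(1+\gamma)}{1-\gamma},\qquad
\tau=\frac{\beta D\Delta\gamma Q_{\max}}{\alpha(1-\gamma)},
$$
and we put $\theta=\gamma+(1-\gamma)(\lambda+\tau)$.

**Theorem 1 (Alternating Convergence; Theorem 3 of [1]).** *Assume*
$$
\frac{\beta D\Delta}{1-\gamma}\left(1+\gamma+\frac{\gamma Q_{\max}}{\alpha}\right)<1.\tag{3}
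$$

*(i) For each $\pi\in\Pi$, Stage 1 converges to a limit $\bar Q(\pi)$ independent of the starting critic.*

*(ii) Exactly one triple $(\pi^\star,Q^\star,P^\star)\in\Pi\times\mathcal Q\times\mathcal P(\mathcal T)$ solves*
$$
P^\star=P_{Q^\star,\pi^\star},\qquad Q^\star=\mathcal B^*_{P^\star}Q^\star,\qquad\pi^\star=\pi_{Q^\star}.\tag{4}
$$

*(iii) The map $\Phi$ contracts $(\Pi,d)$ with modulus at most*
$$
\rho=\frac{\tau}{1-\lambda}=\frac{\beta D\Delta\gamma Q_{\max}}{\alpha(1-\gamma)(1-\lambda)}<1.
$$
*For every $\pi_0\in\Pi$, we have $d(\pi_k,\pi^\star)\le\rho^kd(\pi_0,\pi^\star)$, $\bar Q_k\to Q^\star$ and $\bar P_k\to P^\star$.*

*(iv) The policy $\pi^\star$ maximizes $\widehat{\mathcal J}^\alpha_{P^\star}$, and each $\pi_{k+1}$ maximizes $\widehat{\mathcal J}^\alpha_{\bar P_k}$.*

The proof constructs $Q^\star$ without using the Stage 1 limits. The algorithm can dispense with them too.

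**Corollary 1 (Truncated Critic Phases).** *Assume (3). Choose $(Q_0,\pi_0)\in\mathcal Q\times\Pi$ and integers $n_k\ge1$, and set*
$$
Q_{k+1}=(\mathcal M_{\pi_k})^{n_k}Q_k,\qquad\pi_{k+1}=\pi_{Q_{k+1}}.
$$
*Then $e_k=\max\{\|Q_k-Q^\star\|,\ \alpha\,d(\pi_k,\pi^\star)\}$ satisfies $e_k\le\theta^ke_0$ with $\theta<1$, and $P_{Q_k,\pi_k}\to P^\star$.*

**Relationship Between the Proofs.** Table 1 compares the two arguments, including the auxiliary results on which each depends.

*Table 1: Ingredients of the two proofs.*

| Task | Lin et al. [1] | This paper |
|---|---|---|
| Effect of reweighting | Differentiate softmax, bound by a variance, integrate to an $\ell_1$ bound, center the targets | Apply Lemma 1(a) to the two sums that form the odds |
| Existence of the limit | A fixed point on critics nested inside one on policies | A fixed point of $Q\mapsto\mathcal M_{\pi_Q}Q$ |
| Uniqueness of the triple | Inner uniqueness, then outer uniqueness | Substitution |
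| Optimality | Soft Bellman contraction, Gibbs variational identity, monotone iteration of an evaluation operator | One telescoping sum |
| Contractions iterated | Four maps, acting on critics, state values and policies | Two maps on critics, covered by one estimate, and $\Phi$ for the rate only |

## 6 Conclusion

The stability condition for PSPO is a contraction condition for one equation in the critic. This observation, a comparison of odds and a telescoping sum recover the convergence theorem of [1] with its original constants. They also show that solving the critic phase exactly is unnecessary for convergence.

## Appendix A: Proofs

We use Banach's theorem in its usual form: a contraction of a nonempty complete metric space into itself has exactly one fixed point, and every orbit converges to it.

### A.1 Exponential Weights

*Proof of Lemma 1.* (a) Each term of the sum changes by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$, so the sum does too.

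(b) First suppose $0<y<1$, and let $g(m)=\log\frac m{1-m}$. The normalizing constant of $p$ cancels in the odds, so
$$
g(\mathbb E_py)=\log\sum wy\,e^x-\log\sum w(1-y)\,e^x.
$$
By (a), replacing $x$ with $x'$ changes this by at most $2\varepsilon$. Since $g'(m)=\frac1{m(1-m)}\ge4$, the mean changes by at most $\varepsilon/2$. For general $y$ and any $\ell'>\ell$, apply this to a translate of $y/\ell'$ with values in $(0,1)$, and let $\ell'\downarrow\ell$. ∎

### A.2 The Alternating Updates

*Proof of Theorem 1.* Condition (3) says that $\lambda+\tau<1$. Hence $\lambda$, $\theta$ and $\rho$ all lie in $[0,1)$.

**Sensitivity.** Take $Q,U\in\mathcal Q$ and $\pi,\pi'\in\Pi$. Put $u=\|Q-U\|$ and $v=\alpha\,d(\pi,\pi')$. At each state, apply Lemma 1(b) with $y=\operatorname{sign}(\pi_Q-\pi_U)$, $\ell=2$ and $\varepsilon=u/\alpha$. This gives
$$
\alpha\,d(\pi_Q,\pi_U)\le u.\tag{A1}
$$

Since $\pi Q-\pi'U=\pi(Q-U)+(\pi-\pi')U$, the residuals $Q-\mathcal B_T^\pi Q$ and $U-\mathcal B_T^{\pi'}U$ differ by at most $h=(1+\gamma)u+\gamma Q_{\max}v/\alpha$. Both are bounded by $D$, so the exponents in (2) differ by at most $2\beta Dh$.

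Now $(\mathcal M_\pi Q)(s,a)$ is the posterior mean of the targets $(\mathcal B_T^*Q)(s,a)$, whose range has length at most $\Delta$. Changing the posterior to $P_{U,\pi'}$ moves this mean by at most $\beta D\Delta h$, by Lemma 1(b). Changing the targets to $(\mathcal B_T^*U)(s,a)$ then moves it by at most $\gamma u$, by Lemma 1(a). Thus
$$
\|\mathcal M_\pi Q-\mathcal M_{\pi'}U\|\le\gamma u+(1-\gamma)(\lambda u+\tau v).\tag{A2}
$$

**Parts (i) and (ii).** By (1), $\|V_Q^{\mathrm{soft}}\|\le Q_{\max}$, so $\|\mathcal M_\pi Q\|\le R_{\max}+\gamma Q_{\max}\le Q_{\max}$. The right side of (A2) is at most $\theta u$ whenever $v\le u$. This holds when $\pi=\pi'$, and by (A1) it holds when $(\pi,\pi')=(\pi_Q,\pi_U)$. Therefore both
$$
Q\mapsto\mathcal M_\pi Q\qquad\text{and}\qquad Q\mapsto\mathcal M_{\pi_Q}Q
$$
are contractions of the closed ball $\mathcal Q$. Banach's theorem for the first map gives (i). For the second it gives (ii), because the first and third equations of (4) determine $P^\star$ and $\pi^\star$ from $Q^\star$, and the middle equation becomes $Q^\star=\mathcal M_{\pi_{Q^\star}}Q^\star$.

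**Part (iii).** For $Q=\bar Q(\pi)$ and $U=\bar Q(\pi')$, the left side of (A2) equals $u$. Hence $u\le\lambda u+\tau v$, that is, $u\le\rho v$. Together with (A1), this gives
$$
\alpha\,d(\Phi(\pi),\Phi(\pi'))\le\|\bar Q(\pi)-\bar Q(\pi')\|\le\rho\,\alpha\,d(\pi,\pi').\tag{A3}
$$
So $\Phi$ is a $\rho$-contraction. Since $Q^\star=\mathcal M_{\pi^\star}Q^\star$, we have $\bar Q(\pi^\star)=Q^\star$ and $\Phi(\pi^\star)=\pi^\star$. Taking $(\pi,\pi')=(\pi_k,\pi^\star)$ in (A3) gives the stated rate and $\bar Q_k\to Q^\star$. Continuity of (2) gives $\bar P_k\to P^\star$.

**Part (iv).** Let $(Q,P)$ be $(Q^\star,P^\star)$ or $(\bar Q_k,\bar P_k)$, and write $V=V_Q^{\mathrm{soft}}$. In both cases $Q=\mathcal B_P^*Q$, while (1) gives $Q=V+\alpha\log(\pi_Q/\mu)$. Along the trajectory of any policy $\pi$ under $P$, these two equations yield
$$
\mathbb E\big[r(s_t,a_t)-\alpha\,\mathrm{KL}_{s_t}(\pi\|\mu)\big]
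=\mathbb E\big[V(s_t)-\gamma V(s_{t+1})-\alpha\,\mathrm{KL}_{s_t}(\pi\|\pi_Q)\big].
$$
All terms are bounded. Multiplying by $\gamma^t$ and summing, we obtain
$$
\widehat{\mathcal J}_P^\alpha(\pi)=\mathbb E_{\rho_0}V-\alpha\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}_{s_t}(\pi\|\pi_Q).
$$
The last sum is nonnegative and vanishes for $\pi=\pi_Q$. Hence $\pi_Q$ is a maximizer. ∎

### A.3 Truncated Critic Phases

*Proof of Corollary 1.* Take $(U,\pi')=(Q^\star,\pi^\star)$ in (A2). It shows that $\mathcal M_{\pi_k}$ sends every critic in $\mathcal Q$ within distance $e_k$ of $Q^\star$ to one within distance $\theta e_k\le e_k$. Every positive iterate of $\mathcal M_{\pi_k}$ therefore does the same, so $\|Q_{k+1}-Q^\star\|\le\theta e_k$. By (A1), $e_{k+1}\le\theta e_k$. The posteriors converge by continuity of (2). ∎

## Appendix B: Limitations

As in [1], the results concern exact tabular backups with a fixed ensemble, evidence batch and reference policy. Condition (3) is sufficient, and we do not claim that it is necessary or that it holds for neural implementations. We do not revisit the results of [1] that lie outside its Theorem 3, such as local policy improvement, sampled targets and repeated backups under a frozen posterior.
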